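# Sharp Thresholds for Matching the Balanced Optimum in Correlation Clustering on Positive Edge Dominant Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Balanced $k$-Correlation Clustering Problem (B$k$-CorCP) asks for $k$ clusters of equal size with the fewest disagreements. An $(\alpha,\beta)$-balanced approximation algorithm may let the cluster sizes differ by a factor $\alpha$, and must pay at most $\beta$ times the balanced optimum. This paper asks how much imbalance makes $\beta=1$ attainable in polynomial time on $M$-positive edge dominant graphs, for fixed $\alpha>1$ and $M\ge1$. For two clusters, assuming $\mathrm P\ne\mathrm{NP}$, it is attainable if and only if $(\alpha-1)(M-3)\ge8$. In that range we also determine the best ratio $\beta\le1$ on large instances. For every fixed $k$ we locate the threshold in $M$ between polynomial time and NP-hardness, in closed form when $\alpha\le2$. When $k$ is part of the input and the clusters exceed a constant size, we obtain a different threshold, whose hardness side assumes the Almost-Exponential Time Hypothesis. Except for $k=2$, the threshold value itself is left open.

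**Key words:** balanced clustering; $k$-correlation clustering; positive edge dominant graphs; bicriteria approximation; complexity threshold

## 1 Introduction

Grouping objects from pairwise judgments of similarity is a basic task in machine learning and data mining. Bansal et al. [1] modeled it as the Correlation Clustering Problem (CorCP). Every edge of a complete graph is labeled positive or negative. A clustering pays one *disagreement* for each positive edge between clusters and each negative edge inside a cluster, and the total is to be minimized.

Charikar et al. [2] gave a 4-approximation algorithm, and Chawla et al. [3] lowered the ratio to 2.06. Further progress came from the cluster linear program [4], including the ratio 1.387 of García-Soriano and Schohn [5]. For a fixed number of clusters of unrestricted sizes, Giotis and Guruswami [6] gave an approximation scheme. Size restrictions have been studied through both approximation [7] and parameterized algorithms [8].

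Ji et al. [9] introduced the Balanced 2-CorCP. They considered $M$-positive edge dominant graphs, in which each vertex has at least $M$ times as many positive as negative edges, and gave a $(3,24)$-balanced approximation algorithm for $M\ge3$. When $M>1$, the optimum is quadratic in the number of vertices. The method of Arora et al. [10] for dense problems therefore gives a $(1,1+\varepsilon)$-balanced approximation for every fixed $\varepsilon>0$ (see Lemma 3). This is the benchmark to improve, and it suggests that imbalance is of no use.

We ask whether imbalance can remove the loss in cost altogether. Guarantees of this type are known for other problems, such as bounded degree spanning trees [11]. On a positive edge dominant graph there is reason to expect one. Moving $r$ vertices from one cluster to another of the same size reduces the number of separated pairs by $r^2$. The number of negative edges that the move brings together grows linearly in $r$, at a rate controlled by $M$. A small imbalance may thus be useless while a larger one pays for itself. To our knowledge, the resulting trade-off has not been studied. Put
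$$\theta=\frac{\alpha-1}{\alpha+1},\qquad p=\frac1{M+1}.$$
For fixed $\alpha>1$ and $M\ge 1$, this paper makes three contributions.

(1) For $k=2$, we give a polynomial time $(\alpha,1)$-balanced approximation algorithm when $(\alpha-1)(M-3)\ge8$, and prove NP-hardness otherwise. In the first case, on large instances, the ratio can be brought arbitrarily close to
$$\beta^*=1-\frac{\theta(\theta-4p)}{1-2p},$$
and no smaller constant is possible. For the value $\alpha=3$ used in Ref. [9], the threshold is $M=7$ and $\beta^*=3(M+1)/(4(M-1))$.

(2) For every fixed $k\ge2$, we find a number $M_k(\alpha)$ such that $\beta=1$ is attainable in polynomial time for $M>M_k(\alpha)$ and is NP-hard for $M<M_k(\alpha)$. If $\alpha\le2$, then $M_k(\alpha)=2k/((k-1)\theta)-1$.

(3) When $k$ is part of the input and the clusters exceed a constant size, the threshold is $\max\{2/\theta^2,4/\theta\}-1$, with hardness under the Almost-Exponential Time Hypothesis (Almost-ETH). For $\alpha<3$ it is strictly larger than the threshold of every fixed $k$.

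Our algorithms use exhaustive sampling [10], with a second round of classification in the spirit of Refs. [6, 12]. The hardness in (3) starts from Manurangsi's theorem on densest subgraphs [13]. Spreading one clique over a graph by translations is a device from the hardness of coloring [14]. A different reduction from densest subgraph to a dense partitioning problem was given by Chuzhoy et al. [15].

Section 2 sets up the problem. Section 3 describes the algorithms, and Section 4 analyzes them. Section 5 proves the lower bounds and collects the results. Section 6 concludes.

## 2 Definitions and Formulation

Let $G=(V,E)$ be a labeled complete graph with $n=ks$ vertices, where $k\ge2$, and $m$ negative edges. Let $d(v)$ be the number of negative neighbors of $v$, and $d_Z(v)$ the number of them in $Z$. Let $e(Z)$ count the negative edges inside $Z$, and $e(Z,Z')$ those between disjoint sets $Z$ and $Z'$.

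**Definition 1 (B$k$-CorCP)** A partition $P=(P_1,\dots,P_k)$ of $V$ is *balanced* if every cluster has size $s$. Its number of disagreements is $\mathrm{cost}(P)$. The problem is to find a balanced partition of minimum cost. This minimum is denoted by $OPT$.

**Definition 2 (Ref. [9])** A partition is *$\alpha$-balanced* if $\max_j|P_j|\le\alpha\min_j|P_j|$. An *$(\alpha,\beta)$-balanced approximation algorithm* returns an $\alpha$-balanced partition into $k$ clusters with cost at most $\beta\cdot OPT$.

**Definition 3 (Ref. [9])** The graph is *$M$-positive edge dominant* if every vertex has at least $M$ times as many positive as negative edges. Equivalently, $d(v)\le p(n-1)$ for all $v$.

Throughout, $\alpha>1$ and $M\ge1$ are fixed rationals, so $p\le1/2$. All inputs are $M$-positive edge dominant, so $m\le pn(n-1)/2$. Hidden constants may depend on $\alpha$ and $M$, and on $k$ when it is fixed. Instances of bounded size are solved exactly by enumeration. We write $q_k=kp/(k-1)\le1$.

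Let $I(P)=\sum_je(P_j)$. A partition separates $(n^2-\sum_j|P_j|^2)/2$ pairs, of which $m-I(P)$ are negative. Hence, even if some clusters are empty,
$$\mathrm{cost}(P)=c_0-\frac12\sum_j(|P_j|-s)^2+2I(P),\qquad c_0=\frac{n^2-ks^2}2-m. \tag{1}$$
In particular $OPT=c_0+2I^*$, where $I^*$ is the minimum of $I$ over balanced partitions.

The next definition describes the ways of redistributing $k$ equal clusters.

**Definition 4 ($\alpha$-table)** An *$\alpha$-table* is a nonnegative $k\times k$ matrix $(a_{ij})$ with row sums 1 whose column sums $t_j$ satisfy $\max_jt_j\le\alpha\min_jt_j$. Put
$$X=\sum_j(t_j-1)^2,\qquad Y=\sum_jt_j^2-\sum_{i,j}a_{ij}^2 .$$
Let $\theta_k(\alpha)$ be the supremum of $X/Y$ over all $\alpha$-tables with $Y>0$.

Note that $Y-X=\sum_{i,j}a_{ij}(1-a_{ij})\ge0$.

**Lemma 1** We have $\theta_k(\alpha)\ge\theta$, with equality if $k=2$ or $\alpha\le2$.

**Proof** Replace the first row of the identity matrix by $(1-\theta,\theta,0,\dots,0)$. This gives an $\alpha$-table with $X=2\theta^2$ and $Y=2\theta$, which proves the inequality.

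For an arbitrary $\alpha$-table, let $u=\min_jt_j$, $u'=\max_jt_j$, and $\Delta=\sum_j(1-t_j)_+=\sum_j(t_j-1)_+$. Then
$$X\le\Delta(1-u)+\Delta(u'-1)\le(\alpha-1)u\Delta .$$
It suffices to prove $Y-X\ge2u\Delta$, because $2X\le(\alpha-1)(Y-X)$ is equivalent to $X\le\theta Y$. We consider two cases.

(1) Let $k=2$, and say $t_1=u$. Then $\Delta=1-u$ and $a_{i1}\le u$. So $Y-X=2\sum_ia_{i1}(1-a_{i1})\ge2u(1-u)$.

(2) Let $\alpha\le2$. Then $u\ge u'/2\ge1/2$. Row $i$ contributes $1-\sum_ja_{ij}^2$ to $Y-X$. If it has an entry $a_{ij}>u$, its contribution is at least
$$2a_{ij}(1-a_{ij})\ge2u(1-t_j)_+ ,$$
and we match the row to column $j$. No column is matched twice, since its sum would exceed $2u\ge u'$. Every other row has all entries at most $u$, so its sum of squares is at most $u^2+(1-u)^2$. It therefore contributes at least $2u(1-u)\ge2u(1-t_j)_+$ for every $j$. Match these rows to the remaining columns and sum over all rows. ■

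## 3 Algorithms

We begin with two tools due in essence to Arora et al. [10], proved here in the form that we need. For $T=(w_1,\dots,w_\tau)\in V^\tau$, put
$$b_T(v)=\frac s\tau\,\bigl|\{i:(v,w_i)\text{ is a negative edge}\}\bigr| .$$

**Lemma 2** For every $A\subseteq V$ with $|A|=s$, some $T\in V^\tau$ satisfies $\sum_v|b_T(v)-d_A(v)|\le ns/\sqrt\tau$.

**Proof** Draw the $w_i$ independently and uniformly from $A$. Then $b_T(v)$ has mean $d_A(v)$ and variance at most $s^2/\tau$, so the inequality holds in expectation. ■

**Lemma 3** For fixed $k$ and $\varepsilon_1>0$, a balanced partition of cost at most $OPT+\varepsilon_1n^2$ can be found in deterministic polynomial time.

**Proof** Let $H$ be the adjacency matrix of the negative edges. Let $\tau$ be a large constant perfect square, and let $\zeta=ns/\sqrt\tau$. For every choice of $T_1,\dots,T_k\in V^\tau$, solve the linear program
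$$\min\sum_jb_{T_j}^{\mathsf T}x_j\quad\text{s.t.}\quad x_j\ge0,\quad\sum_jx_j=\mathbf 1,\quad\mathbf 1^{\mathsf T}x_j=s,\quad\|Hx_j-b_{T_j}\|_1\le\zeta .$$
For the tuples that Lemma 2 assigns to the clusters of an optimal partition, that partition is feasible with value at most $2I^*+k\zeta$. So one of the computed solutions satisfies $\sum_jx_j^{\mathsf T}Hx_j\le2I^*+2k\zeta$. Keep the solution that minimizes this sum.

Put each $v$ into $Q_j$ independently with probability $x_j(v)$. The variances of the cluster sizes sum to at most $n$. The method of conditional expectations therefore gives a partition $Q$ with
$$2I(Q)+\sqrt n\sum_j(|Q_j|-s)^2\le2I^*+2k\zeta+n^{3/2}=O(n^2).$$
Moving $O(n^{3/4})$ vertices balances $Q$ and increases $I(Q)$ by $O(n^{7/4})$. Since $k\zeta=n^2/\sqrt\tau$, the lemma follows from Formula (1). ■

For $k=2$ we have $OPT\ge s^2-m\ge(1-2p)s^2$. So Lemma 3 gives the $(1,1+\varepsilon)$ benchmark for $M>1$.

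Our first algorithm is for $k=2$ and $\theta\ge4p$, which is the condition $(\alpha-1)(M-3)\ge8$. Put
$$r=\lfloor\theta s\rfloor,\qquad\kappa=r/s,\qquad D=r/2 .$$
For large $n$ we have $\theta/2\le\kappa<1$. Since $2d(v)$ is an integer and $2d(v)\le2pn\le\theta s$, every vertex has $d(v)\le D$. Define
$$\varphi_Z(v)=D-d(v)+d_Z(v)\ge0,\qquad\Phi(Z)=\sum_{v\in Z}\varphi_Z(v)=D|Z|-e(Z,V\setminus Z).$$
For $|Z|\ge s-r$, let $\mathrm{Trim}(Z)$ consist of the $s-r$ vertices of $Z$ with the smallest values of $\varphi_Z$. Put $\delta_0=\kappa D^2/48$. As $\kappa\ge\theta/2$, we can choose constants $\tau$ and $\varepsilon_1>0$ with
$$ns/\sqrt\tau\le2\delta_0,\qquad\varepsilon_1n^2\le\kappa\delta_0 .$$

**Algorithm 1 (two clusters)**

1. Compute $(Q_1,Q_2)$ by Lemma 3, and start a list with $\mathrm{Trim}(Q_1)$.
2. For each $T\in V^\tau$, let $Z_0=\{v:b_T(v)\le D/2\}$ and $Z=\{v:d_{Z_0}(v)\le\kappa D/3\}$. If $|Z|\ge s-r$, add $\mathrm{Trim}(Z)$ to the list.
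3. Return $(S,V\setminus S)$, where $S$ minimizes $\Phi$ in the list.

The second algorithm is for fixed $k$ with $2q_k<\theta_k(\alpha)$. Fix an $\alpha$-table with $X>2q_kY$. Mixing it with a small multiple of the identity matrix makes $\max_jt_j<\alpha\min_jt_j$. Both inequalities are now strict, so we may take the entries rational.

**Algorithm 2 (fixed $k$)**

1. Compute $Q$ by Lemma 3 with $\varepsilon_1=(X-2q_kY)/(4k^2)$.
2. Choose nonnegative integers $n_{ij}=a_{ij}s+O(1)$ with row sums $s$.
3. Order the clusters of $Q$ uniformly at random. Split the $i$-th one uniformly at random into pieces of sizes $n_{i1},\dots,n_{ik}$.
4. Return $P$, where $P_j$ is the union of the $j$-th pieces.

The third algorithm is for large $k$.

**Algorithm 3 (many clusters)**

1. Let $u=\lceil(\alpha+1)s/(2\alpha)\rceil$ and $u'=\lfloor\alpha u\rfloor$, so that $u\le s\le u'$.
2. Choose integers $t_1,\dots,t_k\in[u,u']$ with sum $n$, at most one of which lies strictly between $u$ and $u'$.
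3. Return a uniformly random partition with sizes $t_1,\dots,t_k$.

In Algorithms 2 and 3 the cluster sizes are not random. We derandomize by placing the vertices one at a time without increasing the conditional expectation of $I(P)$. In Algorithm 2 we first try all $k!$ orders.

## 4 Analysis

### 4.1 Case 1: $k=2$

The output of Algorithm 1 has sizes $s-r$ and $s+r$, whose ratio is at most $(1+\theta)/(1-\theta)=\alpha$. For any $Z\subseteq V$,
$$\mathrm{cost}(Z,V\setminus Z)=m+|Z|(n-r-|Z|)+2\Phi(Z).$$
The middle term is the same for $|Z|=s$ and $|Z|=s-r$. Thus
$$\mathrm{cost}(Z,V\setminus Z)=m+s(s-r)+2\Phi(Z)\qquad\text{if }|Z|\in\{s,s-r\}. \tag{2}$$
Let $(A,B)$ be an optimal balanced partition, and let $\delta=\Phi(A)=\Phi(B)=Ds-e(A,B)$. By Formula (2), we need a listed set $S$ with $\Phi(S)\le\delta$. Observe that
$$\sum_{v\in A}d_A(v)\le\delta,\qquad\sum_{v\in B}(D-d_A(v))=\delta, \tag{3}$$
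where all terms are nonnegative. Also $\varphi_Z(v)$ is monotone in $Z$. Hence, for $Z'\subseteq Z$ with $|Z'|\ge s-r$,
$$\Phi(\mathrm{Trim}(Z))\le\frac{s-r}{|Z'|}\sum_{v\in Z'}\varphi_Z(v). \tag{4}$$

**Lemma 4** We have $\Phi(\mathrm{Trim}(Q_1))\le(1-\kappa)(\delta+\varepsilon_1n^2/2)$. If $\delta\ge\delta_0$, this is at most $\delta$.

**Proof** Lemma 3 and Formula (2) give $\Phi(Q_1)\le\delta+\varepsilon_1n^2/2$. Apply Formula (4) with $Z'=Z=Q_1$. If $\delta\ge\delta_0$, the resulting bound is at most $(1-\kappa)(1+\kappa)\delta$. ■

When $\delta$ is small, no additive error can be afforded. The second round of classification makes the error proportional to $\delta$.

**Lemma 5** If $\delta<\delta_0$, then Step 2 lists a set $S$ with $\Phi(S)\le\delta$.

**Proof** Take the tuple $T$ that Lemma 2 gives for $A$. For each $v\in Z_0\triangle A$, the term of $v$ in Formula (3) plus $|b_T(v)-d_A(v)|$ is at least $D/2$. Therefore
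$$|Z_0\triangle A|\le\frac2D(2\delta+2\delta_0)\le\frac{\kappa D}6 ,$$
and $|d_{Z_0}(v)-d_A(v)|\le\kappa D/6$ for every $v$.

Each $v\in A\setminus Z$ thus has $d_A(v)>\kappa D/6$. By Formula (3), $|A\setminus Z|\le6\delta/(\kappa D)\le D=\kappa s/2$. So $Z'=A\cap Z$ has at least $(1-\kappa/2)s\ge s-r$ vertices.

Each $v\in Z\setminus A$ has $d_A(v)\le\kappa D/2$, which gives
$$d_A(v)\le\frac{\kappa/2}{1-\kappa/2}\,(D-d_A(v)).$$
Summing over these vertices and using Formula (3), we obtain
$$\sum_{v\in Z'}\varphi_Z(v)\le\Phi(A)+e(A,Z\setminus A)\le\frac{\delta}{1-\kappa/2}.$$
Formula (4) now yields $\Phi(\mathrm{Trim}(Z))\le(1-\kappa)\delta/(1-\kappa/2)^2\le\delta$. ■

**Theorem 1** If $\theta\ge4p$, then Algorithm 1 is a polynomial time $(\alpha,1)$-balanced approximation algorithm for the B2-CorCP. For every $\varepsilon>0$, if $\varepsilon_1$ is small enough and $n$ is large enough, its cost is at most $(\beta^*+\varepsilon)OPT$.

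**Proof** The first assertion follows from Lemmas 4 and 5. For the second, put $z=2e(A,B)/s^2$. Since $e(A,B)\le m\le2ps^2$, we have $0\le z\le4p$. Also $2\delta=(\kappa-z)s^2$ and $OPT=m+(1-z)s^2$, so
$$(1-2p)s^2\le OPT\le(1+2p-z)s^2 .$$
By Lemma 4 and Formula (2), the output $P$ satisfies
$$OPT-\mathrm{cost}(P)\ge2\kappa\delta-\varepsilon_1n^2\ge\bigl(\theta(\theta-z)-4\varepsilon_1-O(1/n)\bigr)s^2 .$$
The function $(\theta-z)/(1+2p-z)$ is nonnegative and decreasing on $[0,4p]$. Its minimum there is $(\theta-4p)/(1-2p)$, which gives the stated ratio. ■

### 4.2 Case 2: $k$ is fixed

**Theorem 2** If $k$ is fixed and $2q_k<\theta_k(\alpha)$, then Algorithm 2 is a polynomial time $(\alpha,1)$-balanced approximation algorithm for the B$k$-CorCP.

**Proof** The cluster sizes are $t_js+O(1)$, so $P$ is $\alpha$-balanced for large $n$. Two vertices from different clusters of $Q$ end up together with probability
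$$\frac1{k(k-1)s^2}\sum_{i\ne i'}\sum_jn_{ij}n_{i'j}=\frac{Y+o(1)}{k(k-1)} .$$
Since $m\le q_kk(k-1)s^2/2$, the expectation of $2I(P)$ is at most $2I(Q)+q_k(Y+o(1))s^2$. By Formula (1), the derandomized output has cost at most
$$OPT+\varepsilon_1n^2-\tfrac12\bigl(X-2q_kY-o(1)\bigr)s^2 .$$
By the choice of $\varepsilon_1$, this is at most $OPT$ for large $n$. ■

### 4.3 Case 3: $k$ is part of the input

**Theorem 3** If $2p<\min\{\theta^2,\theta/2\}$, then there are a constant $s_0$ and a polynomial time $(\alpha,1)$-balanced approximation algorithm for all instances with $n/k\ge s_0$.

**Proof** The output of Algorithm 3 is $\alpha$-balanced. We have $t^2=(u+u')t-uu'-(t-u)(u'-t)$, and the last product vanishes for all but one of the sizes. Since $(\alpha+1)^2/(4\alpha)=1/(1-\theta^2)$, this gives
$$\sum_jt_j^2\ge ks^2\left(\frac1{1-\theta^2}-O\Bigl(\frac1s+\frac1k\Bigr)\right)\ge\frac{ks^2}{1-2p}$$
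whenever $s\ge s_0$ and $k\ge k_0$, for suitable constants $s_0$ and $k_0$.

The expectation of $I(P)$ is $m\sum_jt_j(t_j-1)/(n(n-1))\le(p/2)\sum_jt_j^2$. Hence the derandomized output satisfies
$$\mathrm{cost}(P)\le c_0+\tfrac12\Bigl(ks^2-(1-2p)\sum_jt_j^2\Bigr)\le c_0\le OPT .$$
For each of the finitely many $k<k_0$ we have $2q_k\le4p<\theta\le\theta_k(\alpha)$, so Theorem 2 applies. ■

## 5 Hardness

### 5.1 Generation of hard dominant graphs

Let $\Gamma$ be a graph on a set $\Omega$ of size $\nu$. Let $\rho$ be a prime, $L=\rho^2$, and $R\subseteq\mathbb F_\rho$ a set of size $q\rho$. The labeled complete graph $G(\Gamma,\rho,q)$ has one *block* $W_\omega=\{\omega\}\times\mathbb F_\rho^2$ for each $\omega\in\Omega$. The edge between $(\omega,x)$ and $(\omega',y)$ is negative exactly when $\omega$ and $\omega'$ are distinct and nonadjacent in $\Gamma$ and
$$x_1y_1+x_2+y_2\in R .$$
A vertex of $W_\omega$ has exactly $qL$ negative neighbors in each such block $W_{\omega'}$. The following is a standard mixing estimate for point–line incidences.

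**Lemma 6** Let $Z$ be a vertex set and $z_\omega=|Z\cap W_\omega|$. Then
$$2e(Z)\ge q\sum\nolimits'z_\omega z_{\omega'}-\frac\nu{\sqrt\rho}\sum_\omega z_\omega(L-z_\omega),$$
where $\sum'$ runs over ordered pairs of distinct nonadjacent vertices of $\Gamma$.

**Proof** Let $K_t$ be the symmetric 0–1 matrix of the relation $x_1y_1+x_2+y_2=t$. Its row sums equal $\rho$. Two distinct rows have one common nonzero position if their first coordinates differ, and none otherwise. Thus $K_t^2=\rho\,\mathrm{Id}+J-J'$, where $J$ is the all-ones matrix and $J'$ is block diagonal with all-ones blocks. As $J'$ is positive semidefinite, $K_t$ has norm at most $\sqrt\rho$ on $\mathbf 1^\perp$.

It follows that $\sum_{t\in R}K_t-qJ$ annihilates $\mathbf 1$ and has norm at most $L/\sqrt\rho$. The projection onto $\mathbf 1^\perp$ of the indicator of $Z\cap W_\omega$ has squared length $z_\omega(L-z_\omega)/L$. Therefore
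$$\Bigl|2e(Z)-q\sum\nolimits'z_\omega z_{\omega'}\Bigr|\le\frac1{\sqrt\rho}\Bigl(\sum_\omega\sqrt{z_\omega(L-z_\omega)}\Bigr)^2 .$$
The Cauchy–Schwarz inequality finishes the proof. ■

**Lemma 7** Let $k=2$, $\theta\ge4p$, and $\varepsilon>0$. There are arbitrarily large instances on which every $\alpha$-balanced partition costs more than $(\beta^*-\varepsilon)OPT$.

**Proof** Let $\Gamma$ consist of two isolated vertices, let $q=(\lfloor2p\rho\rfloor-1)/\rho$, and let $\rho\to\infty$. Then $s=L$ and $d(v)=qL\le p(n-1)$. The partition into the two blocks has $I=0$, so $OPT=c_0=(1-q)s^2$.

Suppose that $P$ has sizes $s-x$ and $s+x$ with $0\le x\le\theta s$. If the smaller cluster meets the blocks in $z_1$ and $z_2$ vertices, then $z_1z_2+(s-z_1)(s-z_2)\ge sx$. Lemma 6 and Formula (1) give
$$\mathrm{cost}(P)\ge OPT-x^2+2qsx-o(s^2)\ge OPT-\theta(\theta-2q)s^2-o(s^2),$$
by concavity in $x$ and $2q\le\theta$. Finally, $q\to2p$. ■

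### 5.2 A fixed number of clusters

Below the threshold, the blocks force every sufficiently cheap partition to be exactly balanced on them. We attach a small NP-hard instance to this rigid part.

**Theorem 4** Let $k$ be fixed and $2q_k>\theta_k(\alpha)$. Unless $\mathrm P=\mathrm{NP}$, the B$k$-CorCP has no polynomial time $(\alpha,1)$-balanced approximation algorithm, even on instances with $n/k$ above any given constant.

**Proof** We reduce from Minimum Bisection, which is NP-hard [16]. Let $F$ have an even number $f\ge2$ of vertices, and let $w^*$ be the minimum number of edges cut by a bisection. Put $\lambda=2|E(F)|+2$.

*Construction.* The set $U$ has one group of $\lambda$ vertices for each vertex of $F$, and $k-2$ further groups of $\lambda f/2$ vertices. So $h=|U|=k\lambda f/2>2w^*$. Edges inside a group are positive. Each edge of $F$ gives one positive edge between the two corresponding groups. All other edges in $U$ are negative.

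Let $C$ be a large constant, and choose a prime $\rho\in[Ch,2Ch]$. Let $W=W_1\cup\dots\cup W_k$ carry $G(\Gamma,\rho,q)$, where $\Gamma$ is edgeless on $k$ vertices and $q=\lfloor q_k\rho\rfloor/\rho$. Put $V=W\cup U$, with all edges between $W$ and $U$ positive. For large $C$, every negative degree is at most $pkL\le p(n-1)$. The instance is thus $M$-positive edge dominant and has polynomial size.

Let $P$ be an $\alpha$-balanced partition of $V$. Put $h_j=|U\cap P_j|$, $n_{ij}=|W_i\cap P_j|$, $t_j=\sum_in_{ij}$, and
$$X=\sum_j(t_j-L)^2,\qquad Y=\sum_jt_j^2-\sum_{i,j}n_{ij}^2 .$$
Then $Y-X=\sum_{i,j}n_{ij}(L-n_{ij})\ge0$. We bound the three parts of the cost.

(1) *Edges in $W$.* We claim that $X\le(\theta_k(\alpha)+O(h/L))Y$. If $\max_jt_j\le\alpha\min_jt_j$, this follows from Definition 4. Otherwise $\max_jt_j-\min_jt_j>(1-1/\alpha)L$, so $Y\ge X=\Omega(L^2)$. Add $h/k$ vertices of $U$ to each block. The intersections of the enlarged blocks with the clusters, divided by $L+h/k$, form an $\alpha$-table. Hence $X\le\theta_k(\alpha)Y+O(hL)$, which proves the claim.

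By Lemma 6, twice the number of negative edges of $W$ inside clusters is at least $(q-k/\sqrt\rho)Y$. Let $c_W$ be the cost on $W$ of the partition into blocks. By Formula (1), for large $C$ the cost of $P$ on $W$ is at least
$$c_W-X/2+(q-k/\sqrt\rho)Y\ge c_W+\gamma Y,\qquad\gamma=\bigl(2q_k-\theta_k(\alpha)\bigr)/4>0 .$$

(2) *Edges between $W$ and $U$.* Their cost is $\sum_jh_j(kL-t_j)\ge(k-1)hL-h\sqrt Y$.

(3) *Edges in $U$.* Let $w$ be the number of positive edges of $U$ cut by $P$. The number of negative edges of $U$ inside clusters is $\sum_j\binom{h_j}2$ minus the number of uncut positive edges. So the cost is $c_U+\frac12\sum_j(h_j-h/k)^2+2w$, where $c_U$ does not depend on $P$.

Put $c_1=c_W+(k-1)hL+c_U$. The blocks, combined with a minimum bisection of $F$ and the $k-2$ further groups, give a balanced partition of cost $c_1+2w^*$. So $\mathrm{cost}(P)\le OPT$ implies
$$\gamma Y-h\sqrt Y+\frac12\sum_j(h_j-h/k)^2+2w\le2w^* . \tag{5}$$

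Suppose that $Y>0$. If a block is split, then $Y\ge2(L-1)$. If none is split, then $Y=X\ge L^2$. In both cases $\sqrt Y\ge\rho$. For $C\ge2/\gamma$ we get $\gamma Y-h\sqrt Y\ge\rho h>2w^*$, contradicting Formula (5). Hence $Y=0$.

Now $w\le w^*<\lambda-1$, so no group is split. Every $h_j-h/k$ is then a multiple of $\lambda$. These numbers sum to zero and $\lambda^2>2w^*$, so Formula (5) forces all of them to vanish. Thus each further group is the only group in its cluster. The other two clusters define a bisection of $F$ that cuts at most $w^*$ edges. Finally, $n/k\ge L$ can be made as large as desired by increasing $C$. ■

### 5.3 An unbounded number of clusters

Almost-ETH states that for no constant $c>0$ can 3SAT on $N$ variables be solved in time $O(2^{N^{1-c}})$. The revised version of Ref. [13] uses it in place of the Exponential Time Hypothesis, which it reports as refuted. We use Almost-ETH only through its consequence $\mathrm P\ne\mathrm{NP}$ and the following result.

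**Lemma 8 (Manurangsi [13, Theorem 1])** Assume Almost-ETH and fix $c\in(0,1)$. Given an $N$-vertex graph $F$ and an integer $\ell\le N$, no polynomial time algorithm distinguishes the case that $F$ has an $\ell$-clique from the case that every $\ell$ vertices of $F$ span at most $2^{-(\log N)^{1-c}}\binom\ell2$ edges.

Instances with bounded $\ell$ can be decided by enumeration. So for every constant $\eta>0$, and with $\ell$ above any given constant, it is hard to distinguish the following cases.

- **Yes:** $F$ has an $\ell$-clique.
- **No:** every set of at most $\ell$ vertices of $F$ spans at most $\eta\ell^2/2$ edges.

We need cliques that cover almost the whole graph. Identify the vertices of $F$ with nonzero elements of a field $\mathbb F$ of characteristic 2 with $N<|\mathbb F|\le2N$. Put $\Omega=\mathbb F^4$, $\nu=|\Omega|$, and $g_v=(v,v^3,v^5,v^7)$. As in the construction of BCH codes, no nonempty set of at most eight vectors $g_v$ sums to zero. Indeed, by squaring, all its power sums of degrees $1,\dots,8$ would vanish, contradicting the Vandermonde determinant. Join $x,y\in\Omega$ in $\Gamma$ if $x+y=g_u+g_v$ for some edge $uv$ of $F$.

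**Lemma 9** (i) In the Yes case, every $Z\subseteq\Omega$ contains a clique of $\Gamma$ with at least $\ell|Z|/\nu$ vertices.

(ii) In the No case, every $S\subseteq\Omega$ with $|S|\le\ell$ spans at most $\eta'\ell^2/2$ edges of $\Gamma$, where $\eta'=(8\eta+37/\ell)^{1/4}$.

**Proof** Each set $\Lambda_z=\{z+g_v:v\in V(F)\}$ induces a copy of $F$.

(i) For uniformly random $z$, the copy of the clique in $\Lambda_z$ meets $Z$ in $\ell|Z|/\nu$ vertices on average.

(ii) Put $S_z=S\cap\Lambda_z$. Let $c(x,y)$ and $c_z(x,y)$ count the common neighbors of $x$ and $y$ in $S$ and in $S_z$, respectively. Two distinct points lie in at most two sets $\Lambda_z$, because $x+y=g_u+g_v$ determines $\{u,v\}$.

Suppose that $x\ne y$ have a common neighbor $w$, with $x+w=g_i+g_j$ and $w+y=g_{i'}+g_{j'}$. The set $\{i,j\}\triangle\{i',j'\}$ has two or four elements and is determined by $x+y$. If it has four, there are at most six choices for $\{i,j\}$, so $c(x,y)\le6$. If it has two, we may assume $j=j'$, and then $x,y,w\in\Lambda_{x+g_i}$. In this case $c(x,y)^2\le2\sum_zc_z(x,y)^2$, where $z$ ranges over the sets $\Lambda_z$ containing $x$ and $y$.

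Writing $\deg_z$ for degrees in $\Gamma[S_z]$, we have
$$\sum_{x,y\in S_z}c_z(x,y)^2\le|S_z|\sum_{w\in S_z}\deg_z(w)^2\le\eta\ell^2|S_z|^2 .$$
Moreover, the sum of $|S_z|^2$ over all $z$ with $|S_z|\ge2$ is at most $2\sum_z|S_z|(|S_z|-1)\le4\ell^2$. Including the pairs with $x=y$, we obtain
$$\sum_{x,y\in S}c(x,y)^2\le\ell^3+36\ell^2+8\eta\ell^4\le(\eta'\ell)^4 .$$
The left side is the trace of the fourth power of the adjacency matrix of $\Gamma[S]$. So the largest eigenvalue, and hence the average degree, is at most $\eta'\ell$. ■

**Theorem 5** Let $k$ be part of the input, and let $2p>\min\{\theta^2,\theta/2\}$. Under Almost-ETH, for no constant $s_0$ is there a polynomial time $(\alpha,1)$-balanced approximation algorithm on the instances with $n/k\ge s_0$.

**Proof** If $2p>\theta/2$, apply Theorem 4 with $k=2$ and Lemma 1. So assume $2p>\theta^2$, and put
$$\gamma=\frac{2p-\theta^2}{2(1-\theta^2)},\qquad\varepsilon=\min\Bigl\{\frac\gamma4,\frac1{2\alpha}\Bigr\}.$$
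Take an instance $(F,\ell)$ as above, with $\eta$ and $1/\ell$ sufficiently small in terms of $\varepsilon$, and construct $\Gamma$. Let $\sigma$ be the power of two with $\varepsilon\ell/2<\sigma\le\varepsilon\ell$. It divides $\nu$, and we put $k=\nu/\sigma$. Choose a prime $\rho\in[C\nu^2,2C\nu^2]$ for a large constant $C$, and let $q=\lfloor p\rho\rfloor/\rho$.

The instance is $G(\Gamma,\rho,q)$ with $k$ clusters. It has polynomial size and $s=\sigma L\ge s_0$. Its negative degrees are at most $p(\nu-1)L\le p(n-1)$.

(1) *The Yes case.* By Lemma 9(i), we can remove cliques of size $\sigma$ from $\Gamma$ until fewer than $\varepsilon\nu$ vertices remain. Split the remainder into fewer than $\varepsilon k$ sets of size $\sigma$. The corresponding unions of blocks form a balanced partition. The clusters that come from cliques contain no negative edge. Hence
$$OPT\le c_0+\varepsilon ks^2 . \tag{6}$$

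(2) *The No case.* Let $Z$ be a cluster of an $\alpha$-balanced partition $P$, so that $|Z|\le\alpha s$. Put $y_\omega=|Z\cap W_\omega|/L$. Then $y\in[0,1]^\Omega$ and $\sum_\omega y_\omega\le\alpha\sigma\le\ell/2$.

Let $\psi(y)=y^{\mathsf T}(\mathrm{Id}+A_\Gamma)y$, where $A_\Gamma$ is the adjacency matrix of $\Gamma$. This function is convex along every line on which mass is transferred between two coordinates. We can therefore make all but one coordinate integral without decreasing $\psi$, and then round the last one up. The result is the indicator of a set of size at most $\ell$. By Lemma 9(ii),
$$\psi(y)\le\ell+\eta'\ell^2\le4(1/\ell+\eta')\sigma^2/\varepsilon^2 .$$
The sum $\sum'$ in Lemma 6 equals $|Z|^2-L^2\psi(y)$, and the error term there is at most $\alpha s^2/\sqrt C$. Thus, when $\eta$, $1/\ell$ and $1/C$ are small enough,
$$2e(Z)\ge p|Z|^2-\varepsilon s^2 .$$

Let $t_j=|P_j|$ and $u=\min_jt_j$. Summing $(t_j-u)(\alpha u-t_j)\ge0$ over $j$ gives
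$$\sum_jt_j^2\le k\bigl((1+\alpha)us-\alpha u^2\bigr)\le\frac{ks^2}{1-\theta^2}.$$
Since $p\le1/2$, Formula (1) yields
$$\mathrm{cost}(P)\ge c_0+\frac{ks^2}2-\frac{1-2p}2\sum_jt_j^2-\varepsilon ks^2\ge c_0+(\gamma-\varepsilon)ks^2\ge c_0+3\varepsilon ks^2 . \tag{7}$$

The number $c_0$ is computable from the instance. By Formulas (6) and (7), the cost returned by an $(\alpha,1)$-balanced approximation algorithm distinguishes the two cases. This contradicts Lemma 8. ■

### 5.4 Results

Define
$$M_k(\alpha)=\frac{2k}{(k-1)\theta_k(\alpha)}-1,\qquad M_*(\alpha)=\max\Bigl\{\frac2{\theta^2},\frac4\theta\Bigr\}-1 .$$
Theorems 1–5, together with Lemmas 1 and 7, give the main result.

**Theorem 6** Fix rationals $\alpha>1$ and $M\ge1$. Consider polynomial time $(\alpha,1)$-balanced approximation algorithms on $M$-positive edge dominant graphs.

(i) For $k=2$, one exists if $(\alpha-1)(M-3)\ge8$. Otherwise none exists unless $\mathrm P=\mathrm{NP}$. In the first case, the infimum of the ratios attainable on all sufficiently large instances is $\beta^*$.

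(ii) For fixed $k$, one exists if $M>M_k(\alpha)$. If $M<M_k(\alpha)$, none exists unless $\mathrm P=\mathrm{NP}$. For $\alpha\le2$,
$$M_k(\alpha)=\frac{2k(\alpha+1)}{(k-1)(\alpha-1)}-1 .$$

(iii) Let $k$ be part of the input. If $M>M_*(\alpha)$, one exists for the instances with $n/k\ge s_0$, for some constant $s_0$. If $M<M_*(\alpha)$, then under Almost-ETH none exists for any constant $s_0$.

Table 1 evaluates these formulas. The threshold decreases as a fixed $k$ grows, but it jumps up once $k$ may grow with the input.

**Table 1 Threshold values of $M$ for different $\alpha$.**

| $\alpha$ | $k=2$ | $k=3$ | Limit over fixed $k$ | $k$ in the input |
|---|---|---|---|---|
| 1.1 | 83 | 62 | 41 | 881 |
| 1.5 | 19 | 14 | 9 | 49 |
| 2 | 11 | 8 | 5 | 17 |

## 6 Discussion and Conclusion

We have determined when imbalance allows the balanced optimum to be matched in polynomial time on positive edge dominant graphs. The classification is complete for two clusters, assuming $\mathrm P\ne\mathrm{NP}$. In the other two settings it holds, under the stated assumptions, away from the threshold value. Three questions remain.

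- The cases $M=M_k(\alpha)$ for $k\ge3$ and $M=M_*(\alpha)$ are open.
- For $k\ge3$ and $\alpha>2$, we have no closed form for $\theta_k(\alpha)$. It can exceed $\theta$: the table with rows $(1,0,0)$, $(1,0,0)$, $(0,\frac12,\frac12)$ shows that $\theta_3(4)\ge3/4$, whereas $\theta=3/5$.
- The exponents in the running times of Algorithms 1 and 2 are large and depend on the parameters. It would be useful to reach the same thresholds with practical algorithms.

## References

[1] N. Bansal, A. Blum, and S. Chawla, Correlation clustering, *Mach. Learn.*, vol. 56, pp. 89–113, 2004.

[2] M. Charikar, V. Guruswami, and A. Wirth, Clustering with qualitative information, *J. Comput. Syst. Sci.*, vol. 71, no. 3, pp. 360–383, 2005.

[3] S. Chawla, K. Makarychev, T. Schramm, and G. Yaroslavtsev, Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs, in *Proc. 47th ACM Symp. Theory of Computing*, 2015, pp. 219–228.

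[4] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, and L. Vogl, Understanding the cluster LP for correlation clustering, arXiv:2404.17509, 2024.

[5] D. García-Soriano and A. Schohn, Approximate dual separation for the cluster LP: A 1.387-approximation for correlation clustering, arXiv:2607.27829, 2026.

[6] I. Giotis and V. Guruswami, Correlation clustering with a fixed number of clusters, *Theory Comput.*, vol. 2, pp. 249–266, 2006.

[7] G. J. Puleo and O. Milenkovic, Correlation clustering with constrained cluster sizes and extended weights bounds, *SIAM J. Optim.*, vol. 25, no. 3, pp. 1857–1872, 2015.

[8] J. Madathil and K. Meeks, Parameterized algorithms for balanced cluster edge modification problems, arXiv:2403.03830, 2024.

[9] S. Ji, D. Xu, D. Du, L. Gai, and Z. Zhao, Approximation algorithm for the balanced 2-correlation clustering problem, *Tsinghua Science and Technology*, vol. 27, no. 5, pp. 777–784, 2022.

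[10] S. Arora, D. Karger, and M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, *J. Comput. Syst. Sci.*, vol. 58, no. 1, pp. 193–210, 1999.

[11] M. Singh and L. C. Lau, Approximating minimum bounded degree spanning trees to within one of optimal, *J. ACM*, vol. 62, no. 1, 2015.

[12] M. Karpinski and W. Schudy, Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems, in *Proc. 41st ACM Symp. Theory of Computing*, 2009, pp. 313–322.

[13] P. Manurangsi, Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph, arXiv:1611.05991, revised October 2026.

[14] S. Khanna, N. Linial, and S. Safra, On the hardness of approximating the chromatic number, *Combinatorica*, vol. 20, no. 3, pp. 393–415, 2000.

[15] J. Chuzhoy, M. Dalirrooyfard, V. Grinberg, and Z. Tan, A new conjecture on hardness of low-degree 2-CSP's with implications to hardness of densest $k$-subgraph and other problems, arXiv:2211.05906, 2022.

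[16] M. R. Garey, D. S. Johnson, and L. Stockmeyer, Some simplified NP-complete graph problems, *Theoret. Comput. Sci.*, vol. 1, no. 3, pp. 237–267, 1976.
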